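\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Neat quasi-concavity and separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $\R^n$, every quasi-concave and upper pseudo-continuous function is a nondecreasing transform of a quasi-concave and upper semicontinuous function whose local maxima are global. We characterize the normed spaces in which this theorem holds. It is true in all separable spaces, and it fails in the classical non-separable ones, even for Lipschitz functions. We then show that the usual axioms of set theory do not decide whether the theorem is equivalent to separability, provided Martin's Maximum is consistent. It is equivalent under that axiom, whereas under the continuum hypothesis we construct a non-separable Banach space in which it holds.
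\end{abstract}

\section{Introduction}
A quasi-concave function may have flat parts, and hence local maxima which are not global. Aussel and Hadjisavvas \cite{AH} introduced adjusted level sets in order to handle these parts. Using them, Al-Homidan, Hadjisavvas and Shaalan \cite{AHS} proved that on $\R^n$ the flat parts can be removed. Every quasi-concave function which is upper pseudo-continuous, in the sense of Morgan and Scalzo \cite{MS}, can be written as $h\circ g$, where $h$ is nondecreasing and $g$ is \emph{neatly} quasi-concave, that is, quasi-concave with all its local maxima global. They asked whether $g$ can be taken upper semicontinuous, and Cotrina \cite{Cotrina} obtained a positive answer from Rader's utility representation theorem \cite{Rader}.

\medskip

Rader's theorem does not depend on the dimension, but it needs a countable base. This suggests the following question, which we have not found in the literature: \emph{in which normed spaces does the decomposition theorem hold, and are they exactly the separable ones?} Related results point to a positive answer. Est\'evez and Herv\'es \cite{EH} proved that every non-separable metric space carries a continuous preference with no utility function. Recently, De Pascale and Pegon \cite{DP} integrated cyclically quasi-monotone operators on separable Banach spaces by means of Rader's theorem, and gave a counterexample in a non-separable Hilbert space.

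\medskip

We first prove that a quasi-concave function on a normed space can be decomposed if, and only if, it has countably many local maximum values. This extends the theorems of \cite{AHS,Cotrina} to separable normed spaces, and the proof also covers topological vector spaces with a countable base, locally convex or not. We deduce that the decomposition theorem holds in a normed space exactly when every decreasing convex-valued correspondence from $\R$ to that space is lower hemicontinuous outside a countable set.

\medskip

Our main result is that the second half of the question is undecidable. Under Martin's Maximum the answer is positive, thanks to a theorem of Todorcevic \cite{Todorcevic}. Under the continuum hypothesis we show that it is negative. The natural candidates for a counterexample are the non-separable spaces without uncountable polyhedra studied by Granero, Jim\'enez, Montesinos, Moreno and Plichko \cite{GJMMP}, such as Kunen's space \cite{Negrepontis}. However, we prove that this property is not sufficient, and we obtain our example by strengthening Kunen's construction. We also find two Banach spaces which satisfy the decomposition theorem although their product does not.

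\medskip

Section \ref{pre} collects the definitions and the known results that we need. In Section \ref{functions} we characterize the functions which can be decomposed, and in Section \ref{spaces} the spaces on which all of them can. Section \ref{separability} contains the results on separability.

\section{Definitions and preliminary results}\label{pre}
All vector spaces are real, and all topological vector spaces are Hausdorff. Countable means at most countable, and $a^+=\max\{a,0\}$. Given a topological space $X$ and a function $f:X\to\R\cup\{-\infty\}$, we write
\[
U_f(\lambda)=\{x\in X: f(x)\geq\lambda\},\qquad U_f^>(\lambda)=\{x\in X: f(x)>\lambda\}.
\]
The function $f$ is called:
\begin{itemize}
\item \emph{upper pseudo-continuous} if $U_f(\lambda)$ is closed for every $\lambda\in f(X)$;
\item \emph{lower pseudo-continuous} if $U_f^>(\lambda)$ is open for every $\lambda\in f(X)$;
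\item \emph{pseudo-continuous} if it has both properties.
\end{itemize}
We denote by $P(f)$ the set of values taken by $f$ at its local, non-global maximizers. Notice that $x$ is a local maximizer if, and only if, $x\notin\cl U_f^>(f(x))$.

\medskip

Let $E$ be a topological vector space. A function $f:E\to\R\cup\{-\infty\}$ is \emph{quasi-concave} if all the sets $U_f(\lambda)$ are convex. It is enough to check this for $\lambda\in f(E)$, and the sets $U_f^>(\lambda)$ are then convex as well. A quasi-concave function is \emph{neatly quasi-concave} \cite{AHS} if $U_f(f(x))$ and $U_f^>(f(x))$ have the same closure whenever $f(x)<\sup f$. Equivalently, $P(f)=\emptyset$.

We call $g:E\to\R$ a \emph{neat factor} of $f$ if $g$ is neatly quasi-concave and $f=h\circ g$ for some nondecreasing $h:g(E)\to\R\cup\{-\infty\}$. Such an $h$ exists exactly when, for all $x,y\in E$,
\begin{equation}\label{refine}
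f(x)<f(y)\ \Longrightarrow\ g(x)<g(y).
\end{equation}

The decomposition theorem below is Theorem 4.1 in \cite{AHS}, as improved in Corollary 2.6 of \cite{Cotrina}. In the latter paper $h$ is described as nonincreasing; since $f$ and $g$ are both quasi-concave, this should read nondecreasing.

\begin{theorem}[Al-Homidan, Hadjisavvas and Shaalan; Cotrina]\label{AHSC}
Every quasi-concave and upper pseudo-continuous function $f:\R^n\to\R\cup\{-\infty\}$ has an upper semicontinuous neat factor.
\end{theorem}

A \emph{gap} of $S\subset\R$ is a maximal non-degenerate interval which is disjoint from $S$ and has a lower and an upper bound in $S$. Debreu's gap lemma \cite{Debreu} states that there is a strictly increasing $\varphi:S\to\R$ such that all the gaps of $\varphi(S)$ are open. In place of Rader's theorem we use the following well-known consequence, which needs no countable base.

\begin{proposition}[Debreu]\label{gap}
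Let $X$ be a topological space and $f:X\to\R\cup\{-\infty\}$. There is a strictly increasing $\varphi:f(X)\to\R$ such that $u=\varphi\circ f$ is upper (lower) semicontinuous whenever $f$ is upper (lower) pseudo-continuous.
\end{proposition}
\begin{proof}
Composing first with $\arctan$, we can choose $\varphi$ so that $u(X)$ has only open gaps. Assume that $f$, and hence $u$, is upper pseudo-continuous, and let $u(x)<\lambda$. We must show that $u<\lambda$ near $x$. This is clear if $x$ is a global maximizer, or if $u$ takes a value in $(u(x),\lambda]$. Otherwise $(u(x),\lambda]$ lies in a gap, which has the form $(u(x),u(y))$. Near $x$ we have $u<u(y)$, and therefore $u\leq u(x)$. The lower case is symmetric.
\end{proof}

Now let $E$ be a normed space. A family $(x_i)_{i\in I}$ in $E$ is a \emph{polyhedron} \cite{GJMMP} if $x_i\notin\cl\conv\{x_j:j\neq i\}$ for every $i$. A family $(x_i,\phi_i)_{i\in I}$ in $E\times E^*$ is a \emph{biorthogonal system} if $\phi_i(x_i)=1$ and $\phi_i(x_j)=0$ for $i\neq j$. Its vectors clearly form a polyhedron.

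We write CH for the continuum hypothesis and MM for Martin's Maximum. The first is consistent with the usual axioms ZFC, and the second is consistent relative to a supercompact cardinal \cite{FMS}. We use MM only through the following result from \cite{Todorcevic}.

\begin{theorem}[Todorcevic]\label{Tod}
Assume MM. Every non-separable Banach space has an uncountable biorthogonal system.
\end{theorem}

\section{On the Al-Homidan--Hadjisavvas--Shaalan theorem}\label{functions}
We begin by showing that countably many flat parts can be treated independently of each other.

\begin{lemma}\label{glue}
Let $E$ be a topological vector space and $f:E\to\R$ be quasi-concave, with $P(f)$ countable and listed without repetitions as $\lambda_1,\lambda_2,\dots$ Set $A_n=\cl U_f^>(\lambda_n)$ and $B_n=U_f(\lambda_n)$. Let $\psi_n:E\to[0,1]$ be quasi-concave functions such that
\begin{enumerate}
\item[(i)] $\psi_n=1$ on $U_f^>(\lambda_n)$, and $\psi_n=0$ outside $B_n$;
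\item[(ii)] no point of $B_n\setminus A_n$ is a local maximizer of $\psi_n$.
\end{enumerate}
Then $g=f+\sum_n2^{-n}\psi_n$ is a neat factor of $f$, with the same global maximizers as $f$.
\end{lemma}
\begin{proof}
If $f(x)<f(y)$, then for each $n$ either $f(x)<\lambda_n$ or $f(y)>\lambda_n$, so $\psi_n(x)\leq\psi_n(y)$. Thus \eqref{refine} holds. If $f(x)=f(y)$, then (i) gives
\begin{equation}\label{level}
g(y)-g(x)=
\begin{cases}
0,& f(x)\notin P(f),\\
2^{-n}\big(\psi_n(y)-\psi_n(x)\big),& f(x)=\lambda_n.
\end{cases}
\end{equation}
Hence $U_g(g(x))$ equals $U_f(f(x))$ in the first case and $B_n\cap U_{\psi_n}(\psi_n(x))$ in the second, so $g$ is quasi-concave. Since $\sup f\notin P(f)$, it also follows that $f$ and $g$ have the same global maximizers.

Suppose that $x$ is not one of them, and let $V$ be a neighbourhood of $x$. If $x\in\cl U_f^>(f(x))$, then by \eqref{refine} there is $y\in V$ with $g(y)>g(x)$. Otherwise $f(x)=\lambda_n$ and $x\in B_n\setminus A_n$ for some $n$. By (ii) there is $y\in V$ with $\psi_n(y)>\psi_n(x)\geq0$. Then $y\in B_n$, and $g(y)>g(x)$ by \eqref{refine} or \eqref{level}. Therefore $P(g)=\emptyset$.
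\end{proof}

In a normed space we will build $\psi_n$ from the distance to $A_n$. The level sets of $g$ are then the adjusted level sets of \cite{AH}, which are also the basis of the construction in \cite{AHS}. The next lemma provides a substitute for the distance when there is no norm.

\begin{lemma}\label{distance}
Let $E$ be a normed space, or a topological vector space with a countable base. Let $A,B\subset E$ be convex, with $A$ closed and $A\cap B\neq\emptyset$. There is a convex and lower semicontinuous $d:E\to[0,+\infty]$ which vanishes exactly on $A$ and is finite on a dense subset of $B$.
\end{lemma}
\begin{proof}
In the normed case take the distance to $A$. In the other case we may assume that $0\in A\cap B$. Let $(b_n)_{n\geq1}$ be a dense sequence in $B$, and $(V_n)_{n\geq0}$ be a base of balanced neighbourhoods of $0$ with $V_n+V_n\subset V_{n-1}$. Choose $\eps_n>0$ with $\eps_nb_n\in V_n$, and let $W=\conv\{0,\eps_1b_1,\eps_2b_2,\dots\}$. For every $m\geq1$,
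\[
W\subset\conv\{0,\eps_1b_1,\dots,\eps_mb_m\}+V_m,
\]
so $\rho W\subset V_{m-1}$ for all small $\rho>0$. Consequently the closed sets $C_\rho=\cl(A+\rho W)$, which increase with $\rho>0$, have intersection $A$. Moreover,
\[
(1-s)C_\rho+sC_{\rho'}\subset C_{(1-s)\rho+s\rho'},\mbox{ for all }s\in[0,1].
\]
Thus $d(x)=\inf\{\rho>0:x\in C_\rho\}$ is convex, lower semicontinuous and vanishes exactly on $A$. Finally, $d(b_n)\leq1/\eps_n$.
\end{proof}

\begin{theorem}\label{main-f}
Let $E$ be a normed space, or a topological vector space with a countable base. For a quasi-concave $f:E\to\R\cup\{-\infty\}$ the following are equivalent:
\begin{enumerate}
\item[(i)] $P(f)$ is countable;
\item[(ii)] $f$ has a neat factor;
\item[(iii)] some function $g:E\to\R$ satisfies \eqref{refine} and $P(g)=\emptyset$.
\end{enumerate}
If they hold and $f$ is upper pseudo-continuous, then $f$ has an upper semicontinuous neat factor with the same global maximizers as $f$.
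\end{theorem}
\begin{proof}
Clearly (ii) implies (iii). Assume (iii). Given $\lambda\in P(f)$, let $x_\lambda$ be a local maximizer of $f$ with value $\lambda$. By \eqref{refine} it is not a global maximizer of $g$, hence not a local one. So a neighbourhood of $x_\lambda$ on which $f\leq\lambda$ contains a point $y_\lambda$ with a larger value of $g$. By \eqref{refine} again,
\begin{equation}\label{pair}
g(x_\lambda)<g(y_\lambda)\quad\mbox{and}\quad f(x_\lambda)=f(y_\lambda)=\lambda.
\end{equation}
If $\lambda<\mu$ belong to $P(f)$, then $g(y_\lambda)<g(x_\mu)$. Thus the non-empty open intervals $(g(x_\lambda),g(y_\lambda))$ are pairwise disjoint, and (i) follows.

Assume (i). Replacing $f$ by the function $u$ of Proposition \ref{gap}, we may suppose that $f$ is real-valued, and upper semicontinuous if it is upper pseudo-continuous. Let $A_n$ and $B_n$ be as in Lemma \ref{glue}. Both contain the non-empty set $U_f^>(\lambda_n)$, so Lemma \ref{distance} provides a function $d_n$. Define
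\[
\psi_n=\frac1{1+d_n}\mbox{ on }B_n,\qquad \psi_n=0\mbox{ outside }B_n,
\]
with $1/\infty=0$. For $0<s\leq1$ the set $U_{\psi_n}(s)=\{x\in B_n:d_n(x)\leq1/s-1\}$ is convex, and it is closed if $B_n$ is closed.

Let $x\in B_n\setminus A_n$. If $d_n(x)=+\infty$, every neighbourhood of $x$ contains a point of $B_n$ where $d_n$ is finite. If $d_n(x)<+\infty$, take $a\in A_n\cap B_n$. For $0<s<1$ the point $(1-s)x+sa$ lies in $B_n$, and
\[
d_n((1-s)x+sa)\leq(1-s)d_n(x)<d_n(x).
\]
In both cases $x$ is not a local maximizer of $\psi_n$, so Lemma \ref{glue} gives a neat factor $g$. If $f$ is upper semicontinuous, then so is each $\psi_n$, and so is $g$, because the series converges uniformly.
\end{proof}

As a first consequence we extend Theorem \ref{AHSC}. The extension covers, for instance, the spaces $L^p[0,1]$ with $0<p<\infty$.

\begin{corollary}\label{sep}
On a topological vector space with a countable base, every quasi-concave function $f$ has a neat factor. It can be chosen upper semicontinuous if $f$ is upper pseudo-continuous.
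\end{corollary}
\begin{proof}
Each element of $P(f)$ is the maximum of $f$ on some member of the base, so $P(f)$ is countable. This counting argument is classical; see \cite{BVW} for a more general one.
\end{proof}

Proposition \ref{gap} turns a pseudo-continuous function into a continuous one. In contrast, a continuous neat factor requires an additional condition.

\begin{proposition}\label{cont}
Let $f$ be a quasi-concave and pseudo-continuous function on a topological vector space. Then $f$ has a continuous neat factor if, and only if, $P(f)$ is countable and
\begin{equation}\label{apart}
\cl U_f^>(\lambda)\subset\inte U_f(\lambda),\mbox{ for all }\lambda\in P(f).
\end{equation}
\end{proposition}
\begin{proof}
Let $g$ be a continuous neat factor. The first part of the proof of Theorem \ref{main-f} is valid in any topological space. So $P(f)$ is countable, and \eqref{pair} gives
\[
U_f^>(\lambda)\subset U_g(g(y_\lambda))\subset U_g^>(g(x_\lambda))\subset U_f(\lambda).
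\]
The second set is closed and the third is open, which proves \eqref{apart}.

Conversely, by Proposition \ref{gap} we may assume that $f$ is real-valued and continuous. With the notation of Lemma \ref{glue}, fix $n$ and translate so that $0$ belongs to the open set $U_f^>(\lambda_n)$. The Minkowski functionals $p\geq q$ of $A_n$ and $B_n$ are continuous, with $A_n=\{p\leq1\}$, $B_n=\{q\leq1\}$ and $\inte B_n=\{q<1\}$. By \eqref{apart}, the denominator of
\[
\psi_n=\frac{(1-q)^+}{(1-q)^++(p-1)^+}
\]
never vanishes. Thus $\psi_n$ is continuous, equals $1$ on $A_n$ and vanishes outside $B_n$. For $0<s\leq1$ the set $U_{\psi_n}(s)=\{sp+(1-s)q\leq1\}$ is convex. If $x\in B_n\setminus A_n$, then $q(x)\leq1<p(x)$, and hence $\psi_n(\theta x)>\psi_n(x)$ for $0<\theta<1$. Lemma \ref{glue} now gives a continuous neat factor.
\end{proof}

\begin{remark}
Condition \eqref{apart} can fail already on $\R^2$. It does so at $\lambda=0$ for $f(x_1,x_2)=\min\{x_1,x_2^+\}$.
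\end{remark}

\section{Equivalent forms of the decomposition theorem}\label{spaces}
Without separability, $P(f)$ can be the whole real line. The following function is a monotone utility on $\ell^\infty$ all of whose indifference classes have interior points.

\begin{proposition}
There is a quasi-concave, nondecreasing and $1$-Lipschitz function $f:\ell^\infty\to\R$ such that, for every $t\in\R$, $f$ is equal to $t$ on some ball of radius $1/2$. In particular, $f$ has no neat factor.
\end{proposition}
\begin{proof}
Let $(N_t)_{t\in\R}$ be infinite subsets of $\N$ with finite pairwise intersections. Define
\[
\pi_t(x)=\liminf_{n\in N_t}x_n,\qquad k_t(a)=\min\{a,\max\{t,a-1\}\},\qquad f=\inf_{t\in\R}k_t\circ\pi_t.
\]
Each $\pi_t$ is concave, and both $\pi_t$ and $k_t$ are nondecreasing and $1$-Lipschitz. Also $k_t(a)\geq a-1$. Hence $f$ is real-valued, quasi-concave, nondecreasing and $1$-Lipschitz. Let $z^t$ be equal to $t+1/2$ on $N_t$ and to $t+2$ elsewhere, and let $\|x-z^t\|\leq1/2$. Then $\pi_t(x)\in[t,t+1]$, and $\pi_s(x)\geq t+3/2$ for $s\neq t$. Therefore $f(x)=t$. The last assertion follows from Theorem \ref{main-f}.
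\end{proof}

We now identify the general obstruction. We call a family $(x_t)_{t\in T}$ in a normed space a \emph{staircase} if $T\subset\R$ and
\[
x_t\notin\cl\conv\{x_s:s\in T,\ s>t\},\mbox{ for all }t\in T.
\]
A polyhedron indexed by real numbers is a staircase. So every uncountable polyhedron yields an uncountable staircase, by labelling $\aleph_1$ of its members with distinct real numbers.

\begin{remark}\label{uniform}
Let $(x_t)_{t\in T}$ be an uncountable staircase. By the Hahn--Banach theorem, after replacing $T$ by an uncountable subset, there are $\eps,M>0$ and functionals $\phi_t$ of norm one such that $\|x_t\|\leq M$ and
\begin{equation}\label{stair}
\phi_t(x_s-x_t)\geq2\eps,\mbox{ for all }s,t\in T\mbox{ with }s>t.
\end{equation}
For a polyhedron we obtain the same for all $s\neq t$. By \eqref{stair}, the family remains a staircase if each $x_t$ is moved by at most $\eps/2$. Hence a normed space has an uncountable staircase whenever its completion does.
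\end{remark}

Recall that a correspondence $K:\R\tos E$ is \emph{lower hemicontinuous at $t$} if every open set which meets $K(t)$ also meets $K(s)$ for all $s$ near $t$. We call $K$ \emph{decreasing} if $K(s)\subset K(t)$ whenever $s>t$.

\begin{theorem}\label{main-E}
For a normed space $E$ the following are equivalent:
\begin{enumerate}
\item[(i)] every quasi-concave and upper pseudo-continuous function on $E$ has an upper semicontinuous neat factor;
\item[(ii)] every quasi-concave function on $E$ has a neat factor;
\item[(iii)] every bounded, Lipschitz and quasi-concave function on $E$ has a neat factor;
\item[(iv)] every decreasing correspondence $K:\R\tos E$ with convex values is lower hemicontinuous outside a countable set;
\item[(v)] every staircase in $E$ is countable.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (v), and let $f$ be quasi-concave. For $t\in P(f)$ choose a local maximizer $x_t$ with value $t$. The closed convex set $\cl U_f^>(t)$ contains $x_s$ for $s>t$, but not $x_t$. So $(x_t)_{t\in P(f)}$ is a staircase, and Theorem \ref{main-f} gives (i) and (ii). Each of these implies (iii).

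To see that (iii) implies (v), suppose that $(x_t)_{t\in T}$ is an uncountable staircase. We may assume that $T\subset(0,1)$ and that \eqref{stair} holds. Set
\[
f_t(x)=t+\frac1\eps\big(\phi_t(x-x_t)-\eps\big)^+,\qquad f=\min\Big\{1,\inf_{t\in T}f_t\Big\}.
\]
Each $f_t$ is a nondecreasing function of a linear functional. Hence $f:E\to[0,1]$ is quasi-concave, and it is Lipschitz with constant $1/\eps$. Let $s\in T$. We have $f_t(x_s)\geq t+1>s$ for $t<s$, and $f_t(x_s)\geq t\geq s$ for $t\geq s$. Moreover, $f_s=s$ on the ball of radius $\eps$ centred at $x_s$. Thus $x_s$ is a local maximizer of $f$ with value $s$. It follows that $P(f)$ contains $T$, except possibly its largest element, and by Theorem \ref{main-f} the function $f$ has no neat factor.

It remains to compare (iv) and (v). If $(x_t)_{t\in T}$ is a staircase, then $K(t)=\conv\{x_s:s\in T,\ s\geq t\}$ is not lower hemicontinuous at any $t\in T$. Conversely, let $K$ be decreasing with convex values, and let $T$ be the set where it is not lower hemicontinuous. For $t\in T$ there are an open set $V_t$ and a point $x_t\in K(t)\cap V_t$ such that $V_t$ misses $K(s)$ for values $s$ arbitrarily close to $t$. These values are larger than $t$, so $V_t$ misses the convex set $\bigcup_{s>t}K(s)$. Therefore $(x_t)_{t\in T}$ is a staircase.
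\end{proof}

We say that $E$ has the \emph{decomposition property} if it satisfies these conditions.

\begin{corollary}\label{poly}
A normed space whose completion has an uncountable polyhedron does not have the decomposition property.
\end{corollary}
\begin{proof}
Combine Remark \ref{uniform} and Theorem \ref{main-E}.
\end{proof}

\begin{remark}
The corollary applies to every non-separable Banach space which is reflexive, weakly compactly generated or a dual space, since all of these have uncountable biorthogonal systems, see \cite{HMVZ}. The underlying obstruction is the one familiar from the lexicographic order: uncountably many real numbers cannot all be split in two. It was used for a different purpose in $\ell^2(\R)$ by De Pascale and Pegon \cite[Proposition 2.13]{DP}.
\end{remark}

\section{On the equivalence with separability}\label{separability}
Corollary \ref{sep}, Corollary \ref{poly} and Theorem \ref{Tod} give one half of the answer to our question.

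\begin{theorem}\label{MM}
Assume MM. A normed space has the decomposition property if, and only if, it is separable.
\end{theorem}

The other half is our main result.

\begin{theorem}\label{CH}
Assume CH. There is a non-separable Banach space with the decomposition property.
\end{theorem}

The space will be $C_0(Z)$ for a locally compact topology on the set $Z=\omega_1$ of countable ordinals. We follow the scheme of the Kunen line \cite{JKR} and of Kunen's Banach space \cite{Negrepontis}. There, the topology of a set of real numbers is refined point by point, in such a way that each countable set loses only countably many points of its closure. The additional requirement here is that, when a countable set is labelled by real numbers, all its final segments must be treated at once. There may be continuum many of them, but at each step a countable cofinal family will suffice.

\medskip

We identify an ordinal with the set of its predecessors. By CH, we can list as $(D_\xi)_{\xi<\omega_1}$ all the countable subsets of the sets $\omega_1^n\times\R$, $n\geq1$. By recursion on $\alpha<\omega_1$ we choose distinct real numbers $r(\alpha)$ and sets $N(\alpha,1)\supset N(\alpha,2)\supset\cdots$ such that
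\begin{enumerate}
\item[(a)] $\alpha\in N(\alpha,m)\subset\{\beta\leq\alpha:|r(\beta)-r(\alpha)|<1/m\}$;
\item[(b)] if $\beta\in N(\alpha,m)$, then $N(\beta,l)\subset N(\alpha,m)$ for some $l$.
\end{enumerate}

Suppose that this has been done below $\alpha$. Call \emph{$\alpha$-basic} the sets $N(\beta,m)$ with $\beta<\alpha$, and the sets $\{\beta<\alpha:r(\beta)\in I\}$ with $I$ a rational open interval. Let $\mathcal F_\alpha$ be the countable family of all sets
\[
S=\{(\delta_i,s):\ (\delta_1,\dots,\delta_n,s)\in D_\xi\mbox{ and }\delta_j\in V_j\mbox{ for all }j\neq i\},
\]
where $\xi<\alpha$, $D_\xi\subset\alpha^n\times\R$, $1\leq i\leq n$, and the sets $V_j$ are $\alpha$-basic. For $t\in\R\cup\{-\infty\}$ put
\[
S[t]=\{\beta:(\beta,s)\in S\mbox{ for some }s>t\}\subset\alpha.
\]
Choose any $r(\alpha)$ different from the previous values, and say that a set $A\subset\alpha$ \emph{approaches} $\alpha$ if $r(\alpha)\in\cl r(A)$. For $S\in\mathcal F_\alpha$ let
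\[
L_S=\{t\in\R:S[t]\mbox{ approaches }\alpha\}.
\]
Like any subset of $\R$, it has a countable subset $L_S'$ such that each $t\in L_S$ satisfies $t\leq t'$ for some $t'\in L_S'$. Consider the countable family
\[
\mathcal A_\alpha=\{S[t']:S\in\mathcal F_\alpha,\ t'\in L_S'\}.
\]
If it is empty, set $N(\alpha,m)=\{\alpha\}$ for all $m$. Otherwise list it as $A_1,A_2,\dots$, with each member repeated infinitely often. Since $A_k$ approaches $\alpha$, we can choose $\beta_k\in A_k$ and integers $m_k\geq1$ with $|r(\beta_k)-r(\alpha)|+1/m_k\leq1/k$. Set
\begin{equation}\label{nbhd}
N(\alpha,m)=\{\alpha\}\cup\bigcup_{k\geq m}N(\beta_k,m_k).
\end{equation}
Conditions (a) and (b) are preserved, and the recursion is complete.

\medskip

By (b), there is a topology on $\omega_1$ in which the sets $N(\alpha,m)$, $m\geq1$, form a base of open neighbourhoods of $\alpha$. We denote this space by $Z$. By (a) the injective map $r$ is continuous, so $Z$ is Hausdorff. Each $N(\alpha,m)$ is compact, by induction on $\alpha$, because any neighbourhood of $\alpha$ contains all but finitely many of the sets $N(\beta_k,m_k)$ in \eqref{nbhd}. Thus $Z$ is locally compact. Its compact subsets are countable, since the sets $N(\alpha,m)$ are.

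The point $\alpha$ is in the closure of every member of $\mathcal A_\alpha$. As $S[t']\subset S[t]$ for $t\leq t'$, we obtain:
\begin{enumerate}
\item[(c)] if $S\in\mathcal F_\alpha$, $t\in\R$ and $S[t]$ approaches $\alpha$, then $\alpha$ is in the closure of $S[t]$ in $Z$.
\end{enumerate}
The proof of Theorem \ref{CH} rests on the following consequence of (c).

\begin{lemma}\label{key}
Let $n\geq1$ and let $T\subset\R$ be uncountable. For $t\in T$ let $\gamma^t\in Z^n$ satisfy $\gamma^t_1<\dots<\gamma^t_n$, and assume that no ordinal occurs in both $\gamma^s$ and $\gamma^t$ when $s\neq t$. Then there is $t\in T$ such that
\[
\gamma^t\in\cl\{\gamma^s:s\in T,\ s>t\}\quad\mbox{in }Z^n.
\]
The same holds with $s<t$ in place of $s>t$.
\end{lemma}
\begin{proof}
The last assertion follows from the first one by replacing $T$ with $-T$. Write $v^t=(r(\gamma^t_1),\dots,r(\gamma^t_n))\in\R^n$. Choose a countable $T_0\subset T$ such that $\{(v^s,s):s\in T_0\}$ is dense in $\{(v^s,s):s\in T\}\subset\R^{n+1}$. The set $\{(\gamma^s,s):s\in T_0\}$ is some $D_\xi$. Fix a countable ordinal $\alpha_0>\xi$ with $D_\xi\subset\alpha_0^n\times\R$.

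Only countably many $t\in T$ satisfy $\gamma_1^t\leq\alpha_0$. Also, only countably many $t\in T$ are the largest element of $\{s\in T:v^s\in Q\}$ for some rational open box $Q\subset\R^n$. Fix $t\in T$ outside these two countable sets. We prove the following statement by induction on $i=0,\dots,n$.
\begin{quote}
$(C_i)$ Let $V_j$ be of the form $N(\gamma_j^t,l_j)$ for $j\leq i$, and of the form $r^{-1}(I_j)$ for $j>i$, where $I_j$ is a rational open interval containing $r(\gamma^t_j)$. Then there is $s\in T_0$ with $s>t$ and $\gamma^s\in V_1\times\dots\times V_n$.
\end{quote}
For $i=0$, the choice of $t$ shows that the open set $I_1\times\dots\times I_n\times(t,+\infty)$ contains $(v^s,s)$ for some $s\in T$. By density it does so for some $s\in T_0$.

Assume $(C_{i-1})$, let $V_1,\dots,V_n$ be as in $(C_i)$, and put $\alpha=\gamma^t_i$. For $j<i$ the set $V_j$ is $\alpha$-basic, because $\gamma^t_j<\alpha$. For $j>i$ the set $V_j\cap\alpha$ is $\alpha$-basic. Since $\alpha>\alpha_0$, the set
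\[
S=\{(\gamma_i^s,s):\ s\in T_0\mbox{ and }\gamma_j^s\in V_j\mbox{ for all }j\neq i\}
\]
belongs to $\mathcal F_\alpha$. Applying $(C_{i-1})$ with arbitrarily small intervals $I_i$, we see that $S[t]$ approaches $\alpha$. By (c), $S[t]$ meets $V_i$, and this is $(C_i)$. Finally, $(C_n)$ gives the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CH}]
Let $E=C_0(Z)$, with the supremum norm. Since compact subsets of $Z$ are countable, each element of $E$ vanishes outside a countable set. So any countable subset of $E$ vanishes at a common point $\alpha$, and is at distance at least $1$ from the indicator function $\mathbf 1_{N(\alpha,1)}\in E$. Hence $E$ is not separable. For the same reason every finite Radon measure on $Z$ is concentrated on a countable set, so $E^*=\ell^1(Z)$.

Suppose that $(x_t)_{t\in T}$ is an uncountable staircase in $E$, and take $\eps$, $M$ and $\phi_t$ as in Remark \ref{uniform}. Let $\nu_t$ be a restriction of $\phi_t\in\ell^1(Z)$ to a finite set $F_t$, with $\|\phi_t-\nu_t\|\leq\eps/(2M)$. Then $\|\nu_t\|\leq1$ and $\nu_t(x_s-x_t)\geq\eps$ for $s>t$. Consequently,
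\begin{equation}\label{far}
\mbox{if }s>t,\mbox{ then }|x_s(\beta)-x_t(\beta)|\geq\eps\mbox{ for some }\beta\in F_t.
\end{equation}
By the $\Delta$-system lemma, after passing to an uncountable subset of $T$, there are a finite set $R$ and an integer $n\geq0$ such that $F_s\cap F_t=R$ for $s\neq t$, and $F_t\setminus R=\{\gamma^t_1<\dots<\gamma^t_n\}$ for all $t$. The space $\R^R\times\R^n$ is a countable union of cubes of side $\eps/4$. So, passing again to an uncountable subset, we may assume that
\begin{equation}\label{near}
|x_s(\beta)-x_t(\beta)|<\frac\eps2\quad\mbox{and}\quad|x_s(\gamma^s_j)-x_t(\gamma^t_j)|<\frac\eps2
\end{equation}
for all $s,t\in T$, $\beta\in R$ and $1\leq j\leq n$. In view of \eqref{far}, we have $n\geq1$.

By Lemma \ref{key} there is $s\in T$ with $\gamma^s\in\cl\{\gamma^t:t\in T,\ t<s\}$. Since $x_s$ is continuous, some $t<s$ in $T$ satisfies $|x_s(\gamma_j^t)-x_s(\gamma_j^s)|<\eps/2$ for all $j$. Together with \eqref{near}, this gives $|x_s-x_t|<\eps$ on $F_t$, which contradicts \eqref{far}. Therefore every staircase in $E$ is countable, and Theorem \ref{main-E} applies.
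\end{proof}

One might expect the converse of Corollary \ref{poly} to hold, so that any space with the known properties of Kunen's example would prove Theorem \ref{CH}. The first part of the next result shows that the converse fails. The two modifications used in the proof, one-sided neighbourhoods and pairs of topologies with a discrete diagonal, are standard devices for spaces of this kind; see \cite{Roitman} for background.

\begin{proposition}
Assume CH.
\begin{enumerate}
\item[(i)] There is a Banach space which has no uncountable polyhedron and does not have the decomposition property.
\item[(ii)] There are two Banach spaces with the decomposition property whose product does not have it.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We modify step $\alpha$ of the recursion. Given $C\subset\R$, only countably many $a\in\cl C$ lie outside $\cl(C\cap(-\infty,a))$, because each of them is the right endpoint of a component of $\R\setminus\cl C$. The family $\mathcal F_\alpha$ is defined before $r(\alpha)$ is chosen. So we can take $r(\alpha)$ to avoid these exceptional points for all the sets $C=r(S[-\infty])$, $S\in\mathcal F_\alpha$. Let $\mathcal A_\alpha$ now consist of those sets $S[-\infty]$ which approach $\alpha$, and choose the points $\beta_k$ with $r(\beta_k)<r(\alpha)$. Let $E=C_0(Z)$ for the resulting space $Z$, and put $x_\alpha=\mathbf 1_{N(\alpha,1)}$.

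By induction, $r\leq r(\alpha)$ on $N(\alpha,1)$. Thus $x_\alpha(\alpha)=1$, while $x_\beta(\alpha)=0$ whenever $r(\beta)<r(\alpha)$. Labelling $x_\alpha$ by $-r(\alpha)$ we get an uncountable staircase, so $E$ does not have the decomposition property.

On the other hand, (c) now holds for $t=-\infty$. Repeat the proof of Lemma \ref{key}, deleting the condition $s>t$ from $(C_i)$ and using $S[-\infty]$ in place of $S[t]$. It gives $t\in T$ with $\gamma^t\in\cl\{\gamma^s:s\in T_0\}$, and $t\notin T_0$ because $\gamma^t_1>\alpha_0$. Hence the lemma holds with $s\neq t$ in place of $s>t$. If $E$ had an uncountable polyhedron, it would have one indexed by real numbers, and by Remark \ref{uniform} we would obtain \eqref{far} for all $s\neq t$. The rest of the proof of Theorem \ref{CH}, with $t\neq s$ in place of $t<s$, would then give a contradiction.

(ii) We run the original recursion twice simultaneously, with the same function $r$, to obtain spaces $Z$ and $Z'$. We arrange that
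\begin{equation}\label{diag}
N(\alpha,1)\cap N'(\alpha,1)=\{\alpha\},\mbox{ for all }\alpha<\omega_1.
\end{equation}
This is automatic if $\mathcal A_\alpha$ or $\mathcal A'_\alpha$ is empty. Otherwise, choose $\beta_1,\beta_1',\beta_2,\beta_2',\dots$ in this order, so that the distances from their images under $r$ to $r(\alpha)$ are strictly decreasing. This is possible because $r(\alpha)\in\cl r(A)\setminus r(A)$ whenever $A$ approaches $\alpha$. These images are distinct and converge to $r(\alpha)$, so they have pairwise disjoint neighbourhoods in $\R$. Taking $m_k$ and $m_k'$ large enough, we obtain \eqref{diag} from (a).

Both $C_0(Z)$ and $C_0(Z')$ have the decomposition property, by the proof of Theorem \ref{CH}. In their product consider the vectors $z_\beta=(\mathbf 1_{N(\beta,1)},\mathbf 1_{N'(\beta,1)})$. The functional $(x,x')\mapsto x(\alpha)+x'(\alpha)$ equals $2$ at $z_\alpha$, and by \eqref{diag} it is at most $1$ at $z_\beta$ for $\beta\neq\alpha$. So $(z_\alpha)_{\alpha<\omega_1}$ is an uncountable polyhedron, and Corollary \ref{poly} completes the proof.
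\end{proof}

\begin{thebibliography}{99}

\bibitem{AHS} S.~Al-Homidan, N.~Hadjisavvas, and L.~Shaalan.
Transformation of quasiconvex functions to eliminate local minima.
\emph{J. Optim. Theory Appl.}, 177:93--105, 2018.

\bibitem{AH} D.~Aussel and N.~Hadjisavvas.
Adjusted sublevel sets, normal operator, and quasi-convex programming.
\emph{SIAM J. Optim.}, 16:358--367, 2005.

\bibitem{BVW} T.~Banakh, M.~Vovk, and M.~R. W\'ojcik.
On locally extremal functions on connected spaces.
arXiv:0811.1771, 2008.

\bibitem{Cotrina} J.~Cotrina.
Remarks on pseudo-continuity.
arXiv:2201.03507, 2022.

\bibitem{DP} L.~De~Pascale and P.~Pegon.
The quasi-convex Rockafellar theorem.
arXiv:2610.20542, 2026.

\bibitem{Debreu} G.~Debreu.
Continuity properties of Paretian utility.
\emph{Internat. Econom. Rev.}, 5:285--293, 1964.

\bibitem{EH} M.~Est\'evez~Toranzo and C.~Herv\'es~Beloso.
On the existence of continuous preference orderings without utility representations.
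\emph{J. Math. Econom.}, 24:305--309, 1995.

\bibitem{FMS} M.~Foreman, M.~Magidor, and S.~Shelah.
Martin's Maximum, saturated ideals, and non-regular ultrafilters. Part I.
\emph{Ann. of Math.}, 127:1--47, 1988.

\bibitem{GJMMP} A.~S. Granero, M.~Jim\'enez, A.~Montesinos, J.~P. Moreno, and A.~Plichko.
On the Kunen--Shelah properties in Banach spaces.
\emph{Studia Math.}, 157:97--120, 2003.

\bibitem{HMVZ} P.~H\'ajek, V.~Montesinos~Santaluc\'{\i}a, J.~Vanderwerff, and V.~Zizler.
\emph{Biorthogonal Systems in Banach Spaces}.
Springer, New York, 2008.

\bibitem{JKR} I.~Juh\'asz, K.~Kunen, and M.~E. Rudin.
Two more hereditarily separable non-Lindel\"of spaces.
\emph{Canad. J. Math.}, 28:998--1005, 1976.

\bibitem{MS} J.~Morgan and V.~Scalzo.
Pseudocontinuous functions and existence of Nash equilibria.
\emph{J. Math. Econom.}, 43:174--183, 2007.

\bibitem{Negrepontis} S.~Negrepontis.
Banach spaces and topology.
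In \emph{Handbook of Set-Theoretic Topology}, pages 1045--1142. North-Holland, Amsterdam, 1984.

\bibitem{Rader} T.~Rader.
The existence of a utility function to represent preferences.
\emph{Rev. Econom. Stud.}, 30:229--232, 1963.

\bibitem{Roitman} J.~Roitman.
Basic $S$ and $L$.
In \emph{Handbook of Set-Theoretic Topology}, pages 295--326. North-Holland, Amsterdam, 1984.

\bibitem{Todorcevic} S.~Todorcevic.
Biorthogonal systems and quotient spaces via Baire category methods.
\emph{Math. Ann.}, 335:687--715, 2006.

\end{thebibliography}
\end{document}
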